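# A Primal-Dual Algorithm with Cutting Planes: Replacing the Operator Norm by the Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Chambolle and Pock bounds the partial primal-dual gap after $N$ steps by $D/N$, provided that $\tau\sigma\|K\|^2<1$. We study a variant of their method in which an auxiliary convex program selects the starting point of each step. A step needs one resolvent of each function and two products with each of $K$ and $K^*$, while the memory and the auxiliary arithmetic grow with $N$. In finite dimensions, or for compact $K$, we prove the bound $O(D/N)$ for all $\tau,\sigma>0$. It holds after an initial phase of $O(1+\sum_i\log_+(\sqrt{\tau\sigma}\,s_i))$ steps, where the $s_i$ are the singular values of $K$. The outputs converge strongly whenever a saddle-point exists. With automatically chosen steps, the rate becomes $o(1/N)$ for compact $K$ and $O(1/N^{1+\beta})$ when $s_i=O(i^{-\beta})$. The latter order is optimal among deterministic methods that access $K$ through products. No smoothness or uniform convexity is assumed.

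**Keywords** Convex optimization · Primal-dual methods · Cutting planes · Singular values · Inverse problems

## 1 Introduction

Many convex models for inverse problems consist of two non-smooth functions coupled by a linear operator $K$. Primal-dual methods suit such models because they access each function through its resolvent, and the operator through products with vectors. Their analysis usually describes $K$ by one number, its norm $L$. This discards much information. A blurring operator, for instance, has few large singular values, and on linear problems the conjugate gradient method profits from such a spectrum [1]. The aim of this paper is to obtain the same kind of gain for arbitrary convex functions.

Our starting point is Theorem 1 of Chambolle and Pock [5]. For steps with $\tau\sigma L^2<1$, and assuming that a saddle-point exists, it gives bounded iterates, a partial gap of at most $D/N$, and convergence in finite dimensions. The constant $D$ is inversely proportional to the steps, so the step restriction is what puts $L$ into the rate.

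The theorem has since been refined in several ways. The analysis was simplified and extended in [6]. The restriction was relaxed to $\tau\sigma L^2<4/3$ in [11], and to $\tau\sigma L^2<4/(1+2\theta)$ for extrapolation parameters $\theta>1/2$ in [2], where this bound is shown to be sharp. Smaller $\theta$ are treated in [19], and adaptive steps in [12, 20]. If only the norm of $K$ is prescribed, the order $L/N$ cannot be improved in large dimension [13, 15].

The closest result beyond that order which we know is due to Karmarkar, O'Carroll and Sidford [9]. For Euclidean matrix games with bounded Frobenius norm, they reach accuracy $\varepsilon$ with about $\varepsilon^{-2/3}$ matrix-vector products. Their method solves auxiliary saddle-point problems involving a low-rank model of the matrix, and the count does not include this work. If the functions are available only through their resolvents, these auxiliary problems need an iterative method of their own. Our bounds count both the resolvents and the products, and apply to any sequence of singular values.

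In Sect. 3 we combine a primal-dual step with a cutting-plane rule. The three conclusions of [5, Theorem 1] then hold, with different constants, for arbitrarily large steps when $K$ is compact. Each singular value $s_i$ that violates the classical restriction costs only an *additive* $O(\log(\sqrt{\tau\sigma}\,s_i))$ steps. Sect. 4 relates the method to earlier ones. In Sect. 5 we use large steps to obtain rates faster than $1/N$, and Sect. 6 gives lower bounds and examples.

The results concern a modified algorithm. Some modification is necessary, by the counterexample in [2] and by Sect. 6.1. Its price is additional memory and arithmetic, see Remark 1.

## 2 The General Problem

Let $X,Y$ be real Hilbert spaces and let $K:X\to Y$ be a bounded linear operator of norm $L$. Let $G$ and $F^*$ be proper, convex and lower semicontinuous (l.s.c.). We consider

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=\langle Kx,y\rangle+G(x)-F^*(y).\tag{1}$$

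The singular values of $K$ are $s_i=\inf\{\|K-K'\|:\operatorname{rank}K'<i\}$, so that $L=s_1\ge s_2\ge\dots$ For steps $\tau,\sigma>0$ we put

$$h=\sum_{i\ge1}\log_+\big(\sqrt{\tau\sigma}\,s_i\big),\qquad \log_+s=\log\max\{1,s\}.\tag{2}$$

This number vanishes if $\tau\sigma L^2\le1$. It is finite for all steps if $K$ is compact, and in particular in finite dimensions.

On $Z=X\times Y$ we use the Hilbert norm $\|z\|^2=\|x\|^2/\tau+\|y\|^2/\sigma$, where $z=(x,y)$. Inner products and subgradients in $Z$ refer to this norm. Let

$$H(z)=G(x)+F^*(y),\qquad Sz=(\tau K^*y,\,-\sigma Kx).$$

The operator $S$ is skew-adjoint, with norm $\sqrt{\tau\sigma}L$. If at least one of $p=(p_x,p_y)$ and $z=(x,y)$ lies in $\operatorname{dom}H$, define

$$\Phi(p,z)=H(p)-H(z)-\langle Sp,z\rangle .$$

On $\operatorname{dom}H\times\operatorname{dom}H$ this equals $\mathcal L(p_x,y)-\mathcal L(x,p_y)$ and is antisymmetric. For $z\in\operatorname{dom}H$, the function $\Phi(\cdot,z)$ is convex and l.s.c. A point $\hat z$ is a saddle-point exactly when $\Phi(\hat z,z)\le0$ for all $z\in\operatorname{dom}H$. Hence the saddle-points form a closed convex set, and $\Phi(\cdot,\hat z)\ge0$ for each of them. Since $\langle Sp,p\rangle=0$, the subgradient inequality gives

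$$g\in\partial H(p)+Sp\quad\Longrightarrow\quad\Phi(p,z)\le\langle g,p-z\rangle\quad\text{for all }z.\tag{3}$$

## 3 The Algorithm

Fix an initial point $z^0=(x^0,y^0)$. A *step* from $c=(c_x,c_y)$, with regularization parameter $\alpha>0$, computes

$$\begin{cases}
p_x=\big(I+\frac{\tau}{1+\alpha}\partial G\big)^{-1}\Big(\dfrac{c_x-\tau K^*c_y+\alpha x^0}{1+\alpha}\Big),\\[2mm]
p_y=\big(I+\frac{\sigma}{1+\alpha}\partial F^*\big)^{-1}\Big(\dfrac{c_y+\sigma Kc_x+\alpha y^0}{1+\alpha}\Big),\\[2mm]
d=c-p,\qquad a=d-Sd.
\end{cases}\tag{4}$$

The optimality conditions and the skew-adjointness of $S$ yield

$$a-\alpha(p-z^0)\in\partial H(p)+Sp,\qquad\langle a,d\rangle=\|d\|^2,\qquad\|a\|^2=\|d\|^2+\|Sd\|^2.\tag{5}$$

The next starting point is chosen as follows. Suppose that steps $0,\dots,n$ have produced $c_i,p_i,d_i,a_i$, with $c_0=u$. Let $V$ be a finite-dimensional subspace of $Z$ containing $a_0,\dots,a_n$, and define vectors in $V\times\mathbb R$ by

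$$b_{-1}=(0,1),\qquad b_i=\Big(-a_i,\ \big\langle a_i,\tfrac12(c_i+p_i)-u\big\rangle\Big).$$

Consider a vector $v=(w,t)\in V\times\mathbb R$ and a symmetric positive definite operator $\Sigma$ on $V\times\mathbb R$. We call the pair $(v,\Sigma)$ *$n$-admissible* if

$$\langle b_i,\Sigma b_i\rangle^{1/2}\le\langle b_i,v\rangle,\qquad -1\le i\le n.\tag{6}$$

Geometrically, $(w,t)$ are homogeneous coordinates of the point $u+w/t$. Step $i$ defines a half-space with normal $a_i$ whose boundary passes through the midpoint of $c_i$ and $p_i$. Condition (6) says that an ellipsoid with center $v$ lies in the cone defined by these half-spaces. Writing $\Sigma_V$ for the diagonal block of $\Sigma$ on $V$, let

$$\Psi(v,\Sigma)=\tfrac12\big(\|w\|^2+\operatorname{tr}\Sigma_V-\dim V-\log\det\Sigma\big),\tag{7}$$

and let $\psi_n$ be the infimum of $\Psi$ over the $n$-admissible pairs.

**Algorithm 1** (one stage)

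- Input: $u\in Z$ and $T>0$. Set $\alpha=2/T$ and $c_0=u$.
- Iterations ($n\ge0$):
  1. Compute $p_n,d_n,a_n$ from $c_n$ by (4).
  2. Minimize over the unit simplex the function
  $$q(\lambda)=\sum_{i=0}^n\lambda_i\langle a_i,p_i-u\rangle+\frac T2\Big\|\sum_{i=0}^n\lambda_ia_i\Big\|^2.$$
  If the minimizer satisfies $q(\lambda)\le0$, stop and return $u^+=\sum_i\lambda_ip_i$.
  3. Otherwise take $V=\operatorname{span}(a_0,\dots,a_n)$, find an $n$-admissible pair with $\Psi\le\psi_n+1/100$, and set $c_{n+1}=u+w/t$.

**Algorithm 2** (fixed steps)

- Initialization: Choose $\tau,\sigma>0$ and set $u_0=z^0$.
- Stages ($k\ge1$): Let $M_{k-1}$ be the number of steps made so far, and set $T_k=(1+M_{k-1})/20$. Let $u_k$ be the result of Algorithm 1 with input $(u_{k-1},T_k)$.
- Output: If $k$ stages are complete after $N$ steps, return
$$z_N=(x_N,y_N)=\frac{\sum_{j=1}^k2^jT_ju_j}{\sum_{j=1}^k2^jT_j},\tag{8}$$
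with $z_N=z^0$ if $k=0$.

Neither algorithm uses $L$ or any other singular value.

### 3.1 Convergence Analysis

As in [5], we measure accuracy on a bounded set $B_1\times B_2\subset X\times Y$. The partial primal-dual gap and the associated constant are

$$\mathcal G_{B_1\times B_2}(p)=\sup_{z\in B_1\times B_2}\Phi(p,z),\qquad D(B_1,B_2)=\sup_{(x,y)\in B_1\times B_2}\frac{\|x-x^0\|^2}{2\tau}+\frac{\|y-y^0\|^2}{2\sigma}.$$

**Theorem 1** *Let $\tau,\sigma>0$ be any steps for which $h<\infty$, and let $z_N$ be given by Algorithm 2. Then:*

(a) *For every saddle-point $\hat z$ and every $N$, we have $\|z_N-\hat z\|^2\le2\|z^0-\hat z\|^2$.*

(b) *For every bounded $B_1\times B_2$ and every $N>120h+60$,*

$$\mathcal G_{B_1\times B_2}(x_N,y_N)\le\frac{320\,D(B_1,B_2)}{N-120h-60}.\tag{9}$$

(c) *If (1) has a saddle-point, then $z_N$ converges strongly to the saddle-point nearest to $z^0$ in the norm of $Z$.*

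*Remark 1* We count resolvents and products. In addition, Algorithm 1 stores $O(n)$ vectors and solves two auxiliary problems per step. These depend only on inner products of vectors already computed, and make no call to $G$, $F^*$ or $K$. The first is a quadratic program with $n+1$ variables. The second is convex in $(v,\Sigma^{1/2})$, has $O(n^2)$ variables, and is needed only to fixed accuracy. When $\tau\sigma L^2<1$, the iteration of [5] is cheaper and has a better constant in (9). The gain here lies in the use of larger steps.

The theorem rests on the following property of a stage, which we prove in Sect. 3.2.

**Proposition 1** *Algorithm 1 is well defined for all $\tau,\sigma>0$. If it stops, then for every $z\in\operatorname{dom}H$,*

$$T\,\Phi(u^+,z)+\|u^+-z^0\|^2+\|u^+-z\|^2\le\|z-z^0\|^2+\tfrac12\|u-z\|^2.\tag{10}$$

*If $h<\infty$, it stops after at most $20(T+2h+1)$ steps.*

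*Proof of Theorem 1* Fix $z\in\operatorname{dom}H$ and let $E_j=\|u_j-z\|^2$. By (10),

$$T_j\Phi(u_j,z)+\|u_j-z^0\|^2+E_j\le E_0+\tfrac12E_{j-1}.\tag{11}$$

If $z$ is a saddle-point, the first term is non-negative, and induction gives $E_j\le2E_0$. Point (a) follows by convexity.

For general $z$, multiply (11) by $2^j$ and sum over $j$. The terms $2^jE_j$ telescope, which leaves

$$\sum_{j=1}^k2^jT_j\Phi(u_j,z)\le2^{k+1}E_0.$$

The weights sum to at least $2^kT_k$, and $\Phi(\cdot,z)$ is convex. Hence, when $k\ge1$ stages are complete,

$$\mathcal G_{B_1\times B_2}(z_N)\le\frac{4D(B_1,B_2)}{T_k}.\tag{12}$$

The step count in Proposition 1 gives $M_1\le40h+21$ and $T_{j+1}\le2T_j+2h+1$. For $N>120h+60$ we therefore have $k\ge1$ and

$$N<M_{k+1}<20T_{k+2}\le80T_k+120h+60.$$

Together with (12), this proves (b).

Finally, let $\hat z$ be the saddle-point nearest to $z^0$. The sequence $(u_j)$ is bounded. Also $T_j\to\infty$, since each stage makes at least one step. Thus (11) gives $\limsup_j\Phi(u_j,z)\le0$ for every $z\in\operatorname{dom}H$. By weak lower semicontinuity, every weak cluster point of $(u_j)$ is a saddle-point. Consequently

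$$\liminf_j\|u_j-z^0\|\ge\|\hat z-z^0\|.$$

Taking $z=\hat z$ in (11), we obtain $\limsup_jE_j\le\frac12\limsup_jE_j$. Hence $u_j\to\hat z$, and the averages (8) have the same limit. □

### 3.2 The Length of a Stage

We show that $\psi_n$ increases by a fixed amount at every step, while it is bounded above as long as the stage continues.

We use two standard facts on positive definite matrices. First, the determinant of a block matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Second, every positive definite $r\times r$ matrix $A$ satisfies

$$\operatorname{tr}A-r-\log\det A\ge0.\tag{13}$$

These facts imply that $\psi_n$ does not depend on $V$. Indeed, let $V_n=\operatorname{span}(a_0,\dots,a_n)\subset V$. Projecting $v$ and compressing $\Sigma$ to $V_n\times\mathbb R$ preserves (6) and does not increase $\Psi$. Conversely, extending $v$ by zero and $\Sigma$ by an identity block preserves both (6) and $\Psi$.

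The singular values enter through the following lemma.

**Lemma 1** *On every finite-dimensional subspace $V\subset Z$ there is a symmetric operator $Q$ with $0\prec Q\preceq I$ and $\det Q\ge e^{-2h}$, such that*

$$\|Qa\|^2\le2\|(I-S)^{-1}a\|^2\qquad\text{for all }a\in V.$$

*Proof* The operator $I-S$ is invertible because $S$ is skew-adjoint. Let $A$ represent the positive definite quadratic form $2\|(I-S)^{-1}a\|^2$ on $V$, and let $\mu_1\le\mu_2\le\dots$ be its eigenvalues.

Let $K'$ have rank less than $i$, and build $S'$ from $K'$ as $S$ is built from $K$. Then $S'$ has rank at most $2i-2$. Any subspace of $V$ of dimension at least $2i-1$ therefore contains a vector $a\ne0$ such that $d=(I-S)^{-1}a$ satisfies $S'd=0$. For this vector,

$$\|a\|^2=\|d\|^2+\|(S-S')d\|^2\le\big(1+\tau\sigma\|K-K'\|^2\big)\|d\|^2.$$

By the min-max principle, for $j\in\{2i-1,2i\}$ with $j\le\dim V$,

$$\mu_j\ge\frac2{1+\tau\sigma s_i^2}\ge\frac1{\max\{1,\tau\sigma s_i^2\}}.$$

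It suffices to let $Q$ have the eigenvectors of $A$ and the eigenvalues $\min\{1,\sqrt{\mu_j}\}$. □

**Lemma 2** *If the stopping test fails at steps $0,\dots,n$, then $a_0,\dots,a_n$ are nonzero, $\psi_0,\dots,\psi_n$ are finite, and*

$$\psi_n-\psi_0\le2T+4h+1.6 .$$

*Proof* Let $\lambda$ minimize $q$ at step $n$. Set $\bar a=\sum_i\lambda_ia_i$ and $\zeta=-T\bar a$. The optimality condition on the simplex gives, for each $i\le n$,

$$\langle a_i,p_i-u-\zeta\rangle\ge q(\lambda)+\frac T2\|\bar a\|^2>\varepsilon:=\frac{\|\zeta\|^2}{2T}.\tag{14}$$

In particular $a_i\ne0$, and so $d_i\neq0$. For $i=0$, the left-hand side equals $-\|d_0\|^2-\langle a_0,\zeta\rangle$. Therefore

$$0<\|\zeta\|\le2T\|a_0\|.\tag{15}$$

We now construct an $n$-admissible pair on $V=V_n$, which contains $\zeta$. Take $Q$ from Lemma 1 and set

$$t^2=\frac1\varepsilon+\frac1{\|\zeta\|^2},\qquad v=t(\zeta,1),\qquad R(\xi,r)=\Big(Q\xi+\frac{r\zeta}{\|\zeta\|},\ \frac r{\|\zeta\|}\Big),\qquad\Sigma=RR^*,$$

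with $t>0$. Constraint (6) for $i=-1$ reads $1/\|\zeta\|\le t$, which holds. For $i\ge0$, relations (5) and (14) give

$$\gamma_i:=\langle b_i,(\zeta,1)\rangle=\langle a_i,p_i-u-\zeta\rangle+\tfrac12\|d_i\|^2\ge\varepsilon+\tfrac12\|d_i\|^2\ge\sqrt{2\varepsilon}\,\|d_i\|.$$

Hence $\|Qa_i\|^2\le2\|d_i\|^2\le\gamma_i^2/\varepsilon$, and

$$\langle b_i,\Sigma b_i\rangle=\|Qa_i\|^2+\frac{\gamma_i^2}{\|\zeta\|^2}\le t^2\gamma_i^2 .$$

Since $\langle b_i,v\rangle=t\gamma_i>0$, the pair is admissible. It satisfies

$$\|w\|^2=2T+1,\qquad\operatorname{tr}\Sigma_V=\operatorname{tr}Q^2+1\le\dim V+1,\qquad\det R=\frac{\det Q}{\|\zeta\|}.$$

Thus $\psi_n<\infty$, and by (15),

$$\psi_n\le T+1+2h+\log(2T\|a_0\|).\tag{16}$$

Next, consider any $0$-admissible pair. By the constraint for $i=-1$, we have $t>0$ and the last diagonal entry of $\Sigma$ is at most $t^2$. The constraint for $i=0$ implies $t\|d_0\|^2/2\le\|a_0\|\|w\|$. Fischer's inequality and (13) now give

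$$\Psi\ge\tfrac12\|w\|^2-\log t\ge\tfrac12\|w\|^2-\log\|w\|-\log\frac{2\|a_0\|}{\|d_0\|^2}\ge\frac12-\log\frac{2\|a_0\|}{\|d_0\|^2}.\tag{17}$$

As $\psi_0\le\dots\le\psi_n$, all these values are finite. By (5),

$$\|a_0\|^2/\|d_0\|^2\le1+\tau\sigma L^2\le2e^{2h}.$$

Combining this with (16), (17) and $\log T\le T-1$, we conclude that

$$\psi_n-\psi_0\le T+\tfrac12+4h+\log(8T)\le2T+4h+1.6.\qquad\square$$

The next lemma adapts the volume argument behind the method of inscribed ellipsoids [18] to the objective (7).

**Lemma 3** *If the stopping test fails at steps $0,\dots,n$, with $n\ge1$, then $\psi_n\ge\psi_{n-1}+1/10$.*

*Proof* We work on $V=V_n$. Let $(v,\Sigma)$ be the pair that defined $c_n$, extended to $V\times\mathbb R$, and let $(v',\Sigma')$ be any $n$-admissible pair. By simultaneous diagonalization, $\Sigma=RR^*$ and $\Sigma'=RJ^2R^*$, where $R$ is invertible and $J$ is diagonal with entries $\rho_j>0$. Put

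$$\bar v=\tfrac12(v+v'),\qquad\delta=\tfrac12(v'-v),\qquad\bar\Psi=\tfrac12\big(\Psi(v,\Sigma)+\Psi(v',\Sigma')\big).$$

For $b=b_i$ with $i<n$, admissibility means that

$$\|R^*b\|\le\langle b,v\rangle,\qquad\|JR^*b\|\le\langle b,v'\rangle.\tag{18}$$

We claim that there is an $(n-1)$-admissible pair $(\bar v,\bar\Sigma)$ with

$$\Psi(\bar v,\bar\Sigma)\le\bar\Psi-\tfrac12\log\tfrac98.\tag{19}$$

Suppose first that some $\rho_j\le1/2$. Take $\bar\Sigma=R\big(\frac{I+J}2\big)^2R^*$. Admissibility follows from (18) and the triangle inequality. Since $\bar\Sigma\preceq(\Sigma+\Sigma')/2$ and the squared norm is convex,

$$\Psi(\bar v,\bar\Sigma)\le\bar\Psi-\sum_j\log\frac{1+\rho_j}{2\sqrt{\rho_j}}.$$

All terms of the sum are non-negative, and one is at least $\frac12\log\frac98$. This gives (19).

Suppose now that all $\rho_j>1/2$. Take $\bar\Sigma=RJR^*+\delta\delta^*$. By (18) and the Cauchy–Schwarz inequality,

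$$\langle b,\bar\Sigma b\rangle\le\langle b,v\rangle\langle b,v'\rangle+\langle b,\delta\rangle^2=\langle b,\bar v\rangle^2,$$

and $\langle b,\bar v\rangle\ge0$, so the pair is admissible. We have $RJR^*\preceq(\Sigma+\Sigma')/2$. The rank-one term adds $\|(w'-w)/2\|^2$ to the trace in (7), and

$$\|(w+w')/2\|^2+\|(w'-w)/2\|^2=\tfrac12\big(\|w\|^2+\|w'\|^2\big).$$

The formula for the determinant of a rank-one update therefore gives

$$\Psi(\bar v,\bar\Sigma)\le\bar\Psi-\tfrac12\log\big(1+\|J^{-1/2}R^{-1}\delta\|^2\big).$$

Now we use the new constraint. Since $c_n=u+w/t$, we have $\langle b_n,v\rangle=-t\|d_n\|^2/2\le0$. Hence

$$0<\|JR^*b_n\|\le\langle b_n,v'\rangle\le2\langle b_n,\delta\rangle\le2\|JR^*b_n\|\,\|J^{-1}R^{-1}\delta\|.$$

It follows that $\|J^{-1/2}R^{-1}\delta\|^2\ge\frac12\|J^{-1}R^{-1}\delta\|^2\ge\frac18$, and (19) holds again.

The left-hand side of (19) is at least $\psi_{n-1}$, while $\Psi(v,\Sigma)\le\psi_{n-1}+1/100$. Thus

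$$\Psi(v',\Sigma')\ge\psi_{n-1}+\log\tfrac98-\tfrac1{100}\ge\psi_{n-1}+\tfrac1{10}.$$

Taking the infimum over $(v',\Sigma')$ proves the lemma. □

*Proof of Proposition 1* By Lemma 2, the pair required in Algorithm 1 exists whenever the test fails, and (6) ensures $t>0$. If the test fails at steps $0,\dots,n$, then Lemmas 2 and 3 give $n\le20T+40h+16$. For finite $h$, the total number of steps is therefore at most $20T+40h+18$.

Suppose that the algorithm stops with weights $\lambda$, and let $\bar a=\sum_i\lambda_ia_i$. For every $z$,

$$\sum_i\lambda_i\langle a_i,p_i-z\rangle\le-\frac T2\|\bar a\|^2+\langle\bar a,u-z\rangle\le\frac{\|u-z\|^2}{2T}.$$

On the other hand, (3), (5) and $\alpha=2/T$ give

$$T\,\Phi(p_i,z)+\|p_i-z^0\|^2+\|p_i-z\|^2\le\|z-z^0\|^2+T\langle a_i,p_i-z\rangle .$$

The left-hand side is convex in $p_i$, so averaging with the weights $\lambda_i$ yields (10). □

## 4 Connections to Existing Algorithms

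### 4.1 Projection Methods

For $\alpha=0$, the step (4) is the primal-dual step with extrapolation parameter $\theta=-1$. He and Yuan [8] observed that this choice allows arbitrary step sizes if it is followed by a correction. The vector $a$ is also the direction used in projection methods for variational inequalities [17].

The simplest correction is $c^+=c-\omega a$ with $\omega=\|d\|^2/\|a\|^2$. It satisfies

$$2\omega\langle a,p-z\rangle\le\|c-z\|^2-\|c^+-z\|^2,\qquad\omega\ge(1+\tau\sigma L^2)^{-1},$$

which leads to the gap estimate $(1+\tau\sigma L^2)D/N$. In this estimate, large steps cost a multiplicative factor that cancels their benefit. In (9), that factor is replaced by the additive delay $120h$.

### 4.2 Cutting-Plane Methods

The rule for $c_{n+1}$ derives from the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [18], whose complexity bound is proportional to the dimension. The quadratic terms in (7), together with the margin $\gamma_i\ge\sqrt{2\varepsilon}\|d_i\|$ supplied by the resolvents, remove the dimension from the estimate. A different combination of dimension-free and ellipsoid estimates, for subgradient oracles, is given in [16].

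Up to a constant, $\Psi$ is the relative entropy of a Gaussian law with respect to the product of the standard Gaussian measure on $V$ and Lebesgue measure. Comparing with a shifted Gaussian, as Lemma 2 implicitly does, is familiar from PAC-Bayesian margin bounds [10]. Log-determinant bounds also appear for the second-order perceptron [4]. The weights $\lambda$ form an accuracy certificate in the spirit of [14], and the use of a vanishing regularization to obtain strong convergence goes back to Browder [3].

## 5 Acceleration

Larger steps decrease $D$ and increase $h$. To balance the two effects we introduce, for $m>0$,

$$e_m(K)=\sup_{r\ge1}\ e^{-m/r}(s_1\cdots s_r)^{1/r}.$$

This is the expression that describes the entropy numbers of diagonal operators [7]. Since the $s_i$ are non-increasing, $h=\sup_{r\ge0}\sum_{i\le r}\log(\sqrt{\tau\sigma}\,s_i)$, and so

$$h\le m\quad\Longleftrightarrow\quad\sqrt{\tau\sigma}\,e_m(K)\le1.\tag{20}$$

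We always have $e_m(K)\le L$, and there are the following improvements.

- If $K$ is compact, the geometric means tend to zero as $r\to\infty$. Hence $e_m(K)\to0$ as $m\to\infty$.
- If $K$ has finite rank $\varrho\ge1$, then $e_m(K)\le Le^{-m/\varrho}$.
- If $s_i\le\Lambda i^{-\beta}$ for all $i$, with $\beta\ge0$, then $r!\ge(r/e)^r$ gives (with $0^0=1$)

$$e_m(K)\le\Lambda\sup_{r>0}e^{-m/r}(e/r)^\beta=\Lambda(\beta/m)^\beta.\tag{21}$$

### 5.1 The Case of Known Singular Values

Let $K\ne0$, and let $B_1,B_2$ be the balls of radii $R_x,R_y>0$ around $x^0,y^0$. Given $N\ge80$, we choose

$$m=\frac N{80},\qquad\tau=\frac{R_x}{R_y\,e_m(K)},\qquad\sigma=\frac{R_y}{R_x\,e_m(K)}.\tag{22}$$

Then $h\le m$ by (20), and $D(B_1,B_2)=R_xR_y\,e_m(K)$. A single stage with input $(z^0,m)$ makes at most $20(3m+1)\le N$ steps. By (10), its result has gap at most $3D(B_1,B_2)/m$. This proves:

**Theorem 2** *Let $K\ne0$ and $N\ge80$. With the steps (22) and the input $(z^0,N/80)$, Algorithm 1 stops within $N$ steps, and its result satisfies*

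$$\mathcal G_{B_1\times B_2}(u^+)\le240\,\frac{e_{N/80}(K)\,R_xR_y}{N}.$$

The corresponding bound from [5] is $LR_xR_y/N$. For an operator of rank $\varrho$, Theorem 2 gains a factor $e^{-N/(80\varrho)}$, up to the absolute constant, whatever the functions and the dimensions of the spaces. Any upper bound for $e_m(K)$ may be used in its place, both in (22) and in the estimate.

### 5.2 The Case of Unknown Singular Values

Inequality (10) holds whenever a stage stops. We may therefore try large steps, and reduce them if the stage takes too long.

**Algorithm 3** (automatic steps)

- Initialization: Choose $\tau,\sigma>0$ and set $u_0=z^0$.
- Stages ($k\ge1$): Set $T_k=2^k$. For $m=1,2,4,\dots$, run Algorithm 1 for at most $80m$ steps, with input $(u_{k-1},m)$ and with $(\tau,\sigma)$ replaced by $(T_k\tau/m,\,T_k\sigma/m)$. Let $u_k$ be the result of the first run that stops.
- Output: Use (8), where $N$ counts the steps of all runs.

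Each run uses its own norm, whose square is $m/T_k$ times that of the norm defined by $\tau,\sigma$. Multiplying (10) by $T_k/m$, we recover (11) in the fixed norm. Hence (12) and the proofs of Theorem 1(a) and (c) remain valid.

Let $m_k$ be the least power of two, $m_k\geq 1$, for which

$$2^k\sqrt{\tau\sigma}\,e_{m_k}(K)\le m_k.$$

It exists because $e_m(K)\le L$. By (20) and Proposition 1, a run with $m=m_k$ stops within its budget. Stage $k$ therefore takes at most $160m_k$ steps, and the first $k$ stages take at most $\bar M_k=160\sum_{j\le k}m_j$ steps.

If $K$ is compact, then for each fixed $j$ the value $2^{k-j}$ satisfies the defining inequality of $m_k$ for all large $k$. Thus $m_k=o(2^k)$ and $\bar M_k=o(2^k)$. When exactly $k\ge1$ stages are complete, we have $N<\bar M_{k+1}$, and (12) gives

$$N\,\mathcal G_{B_1\times B_2}(z_N)\le4D(B_1,B_2)\,\bar M_{k+1}/2^k.$$

The right-hand side tends to zero.

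If $s_i\le\Lambda i^{-\beta}$, then (21) gives $m_k\le1+2(\beta^\beta\Lambda\sqrt{\tau\sigma}\,2^k)^{1/(1+\beta)}$. Summing a geometric series, we get

$$\bar M_k\le160k+C_\beta\big(\Lambda\sqrt{\tau\sigma}\,2^k\big)^{1/(1+\beta)},$$

where $C_\beta$ denotes a constant depending only on $\beta$. By (12), the gap is at most $\varepsilon\le D$ once $\lceil\log_2(4D/\varepsilon)\rceil$ stages are complete. We arrive at the following result.

**Theorem 3** *Let $K$ be bounded, let $\tau,\sigma>0$ be arbitrary, and let $z_N$ be given by Algorithm 3. Then points* (a) *and* (c) *of Theorem 1 hold. Moreover, for every bounded $B_1\times B_2$, with $D=D(B_1,B_2)$:*

(i) *If $K$ is compact, then $\mathcal G_{B_1\times B_2}(z_N)\le D\cdot o(1/N)$, uniformly in $G$ and $F^*$.*

(ii) *If $s_i\le\Lambda i^{-\beta}$ for all $i$, with $\beta\ge0$, and if $0<\varepsilon\le D$, then $\mathcal G_{B_1\times B_2}(z_N)\le\varepsilon$ for all*

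$$N\ge C_\beta\left[\Big(\frac{\Lambda\sqrt{\tau\sigma}\,D}{\varepsilon}\Big)^{1/(1+\beta)}+\log\frac{2D}\varepsilon\right].$$

The rate in (ii) is $O(1/N^{1+\beta})$, and it is reached without knowledge of $L$, $\Lambda$ or $\beta$. The quantity $\sqrt{\tau\sigma}D$ depends on the steps only through their ratio. Every bounded operator is covered by $\beta=0$ and $\Lambda=L$. A Hilbert–Schmidt operator is covered by $\beta=1/2$ and $\Lambda=\|K\|_{HS}$. In that case we obtain the exponent $2/3$ of [9], now for resolvents as well as products.

## 6 Comparisons and Applications

In Sects. 6.1 and 6.2 we take $z^0=0$ and let $B_1,B_2$ be the centered balls of radii $R_x,R_y$. We use $G=0$ and $F^*(y)=\langle K\hat x,y\rangle$, where $\|\hat x\|=R_x$. Then $(\hat x,0)$ is a saddle-point and $\mathcal L(\hat x,\cdot)=0$, so that

$$\mathcal G_{B_1\times B_2}(x,y)\ge R_y\|K(x-\hat x)\|.\tag{23}$$

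### 6.1 The Unmodified Iteration

The worst-case rate of the iteration of [5] does not improve for operators of low rank. Let $\theta\in[0,1]$ and $\tau\sigma L^2\le4$, and take $K=\operatorname{diag}(L,\kappa)$ with $\kappa=L/(5N)$, and $\hat x=(0,R_x)$.

The first coordinates of all iterates vanish. As long as the primal iterates have norm at most $R_x/2$, the extrapolated points lie within $5R_x/2$ of $\hat x$. By induction, for $n\le N$,

$$\|y^n\|\le\tfrac52N\sigma\kappa R_x,\qquad\|x^n\|\le\tfrac52N^2\tau\sigma\kappa^2R_x\le\tfrac12R_x .$$

By (23), every average of these iterates has gap at least $LR_xR_y/(10N)$. On the same problem, Theorem 2 gives the bound $240\,e^{-N/160}LR_xR_y/N$.

### 6.2 A Lower Bound

The following is the classical resisting-oracle construction [13, 15], with attention paid to the rank.

**Proposition 2** *Let $\bar s_1\ge\bar s_2\ge\dots>0$, and let $X$ and $Y$ have dimension at least $2N+2$. Consider a deterministic method that knows $G$ and $F^*$, and accesses $K$ through $N$ evaluations of $(x,y)\mapsto(Kx,K^*y)$. There is a problem of the above form, with $s_i\le\bar s_i$ for all $i$, on which its output has gap at least*

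$$\frac{\bar s_{N+1}R_xR_y}{2(N+1)}.$$

*Proof* Let $n=N+1$. For orthonormal families $g_1,\dots,g_n\in X$ and $f_1,\dots,f_n\in Y$, and with $f_{n+1}=0$, define

$$Kx=\frac{\bar s_n}2\sum_{i=1}^n\langle g_i,x\rangle(f_i-f_{i+1}),\qquad\hat x=\frac{R_x}{\sqrt n}\sum_{i=1}^ng_i .$$

This operator has rank at most $n$ and norm at most $\bar s_n$, so $s_i\le\bar s_i$. Since $K\hat x=\bar s_nR_xf_1/(2\sqrt n)$, fixing $f_1$ in advance fixes $F^*$.

At the $j$-th query, choose $g_j$ and $f_{j+1}$ orthogonal to the earlier members of their families and to the corresponding components of all queries so far. The answer to this query then involves only vectors that have already been chosen. At the end, choose $g_n$ orthogonal to the earlier $g_j$, to all primal queries, and to the primal output $x$. The dimensions permit these choices. Then

$$\Big\langle K(x-\hat x),\sum_{i=1}^nf_i\Big\rangle=-\frac{\bar s_nR_x}{2\sqrt n}.$$

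Hence $\|K(x-\hat x)\|\ge\bar s_nR_x/(2n)$, and (23) concludes the proof. □

A step (4) makes two such evaluations. Taking $\bar s_i=\Lambda i^{-\beta}$, we see that the order $1/N^{1+\beta}$ in Theorems 2 and 3 is optimal among these methods, for every $\beta\ge0$.

### 6.3 Image Deconvolution

Let $K$ be a convolution on $L^2$ of the two-dimensional torus, with Fourier multiplier of order $O((1+|\omega|)^{-\nu})$, $\nu>0$. Counting frequencies gives $s_i=O(i^{-\nu/2})$. Algorithm 3 then has the rate $O(1/N^{1+\nu/2})$ for any choice of $G$ and $F$, for example a box constraint together with an $L^1$ data term.

For a Gaussian blur, $s_i\le\Lambda e^{-\gamma i}$ with some $\Lambda,\gamma>0$. Hence $e_m(K)\le\Lambda e^{-\sqrt{2\gamma m}}$, and Theorem 2 gives a rate faster than any power of $1/N$.

The discrete gradient behaves differently. A fixed fraction of its singular values are comparable to its norm. If it is part of $K$ and dominates the norm, our estimates give no gain until $N$ is comparable to the number of pixels.

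## 7 Discussion

We have shown that, once the primal-dual step is combined with a cutting-plane rule, the restriction $\tau\sigma L^2<1$ can be traded for an initial phase of $O(1+h)$ steps whenever $h$ is finite. For compact operators this gives rates faster than $1/N$ in the number of resolvents and products, without any regularity of the functions.

Three questions remain open. The first is whether similar estimates hold with limited memory and closed-form updates; we make no claim here about running times. The second is whether Theorem 2 is optimal when the singular values decay faster than any power, where Proposition 2 need not match it. The third concerns unbounded operators, a case raised in [5] which our analysis does not cover.

## References

1. Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. **48** (1986)
2. Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998 (2023)
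3. Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24** (1967)
4. Cesa-Bianchi, N., Conconi, A., Gentile, C.: A second-order perceptron algorithm. SIAM J. Comput. **34** (2005)
5. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
6. Chambolle, A., Pock, T.: On the ergodic convergence rates of a first-order primal-dual algorithm. Math. Program. **159** (2016)
7. Gordon, Y., König, H., Schütt, C.: Geometric and probabilistic estimates for entropy and approximation numbers of operators. J. Approx. Theory **49** (1987)
8. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
9. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving zero-sum games with fewer matrix-vector products. In: Proceedings of FOCS (2025)
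10. Langford, J., Shawe-Taylor, J.: PAC-Bayes and margins. In: Advances in Neural Information Processing Systems 15 (2002)
11. Li, Y., Yan, M.: On the improved conditions for some primal-dual algorithms. arXiv:2201.00139 (2022)
12. Malitsky, Y., Pock, T.: A first-order primal-dual algorithm with linesearch. SIAM J. Optim. **28** (2018)
13. Nemirovski, A.: Information-based complexity of linear operator equations. J. Complexity **8** (1992)
14. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35** (2010)
15. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185** (2021)
16. Rodomanov, A., Nesterov, Yu.: Subgradient ellipsoid method for nonsmooth convex problems. Math. Program. **199** (2023)
17. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34** (1996)
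18. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Math. Dokl. **37** (1988)
19. Upadhyaya, M.: The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423 (2026)
20. Xu, S., He, B.: Adaptive primal dual hybrid gradient algorithms based on average spectrum for saddle point problems. arXiv:2603.00644 (2026)
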